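# Repairing almost-everywhere stable learning algorithms: from one random replacement to several adversarial ones

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Uniform stability requires that no replacement of a training point, in any training set, change the loss by more than $\gamma$. Its consequences for generalization were worked out by Bousquet and Elisseeff [2], Feldman and Vondrák [6] and Bousquet et al. [3], and the last logarithmic factor was removed by Nguyen-Cung and Nguyen [11]. Kutin and Niyogi [9] proposed letting the requirement fail with probability $\delta$.

Wu and Nichani [16] work with two such relaxations. Under *weak* hypothesis stability, a typical training set tolerates a random replacement point in any position. Under *strong* hypothesis stability, it tolerates an adversarial one. Their Remark 3.6 observes that tolerating two replacements is a further assumption. As properties of a given algorithm, these notions differ. We ask whether they differ in any essential way. Can a weakly stable algorithm be changed on a small fraction of its inputs so that it becomes strongly stable, or even stable under $k$ adversarial replacements?

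For $k=1$, a union bound does this at the price of multiplying $\delta$ by $n$. That says nothing once $\delta\ge 1/n$, and already a majority vote over $n$ fair bits has $\delta$ of order $n^{-1/2}$. We show that the true price is much smaller.

- For every $k$ and $\varepsilon>0$, a weakly $(\gamma,\delta)$ stable algorithm can be made stable under $k$ adversarial replacements, with coefficient $C\gamma$ and failure probability $Cn^{\varepsilon}\delta$. Outside the failure event its output is unchanged. Here $C=C(k,\varepsilon)$, and the loss and hypothesis class are arbitrary. Given $O(kn^2)$ samples, the repair is deterministic and needs no knowledge of the distribution.
- A power of $n$ is necessary. For every $C$ there are $c>0$ and algorithms with $\delta=O(n^{-c})$ for which every repair with coefficient $C\gamma$ fails with probability more than $1/4$, even for $k=1$.
- This loss comes from the supremum over test points. For a single real-valued statistic on a finite sample space, weak bounded differences can be repaired to strong ones with absolute constants in both parameters.

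We know of no earlier reduction of this kind that improves on the union bound. The closest results are the following. Chakrabarty and Seshadhri [4] show that a real function on the uniform hypercube that violates the Lipschitz condition on a $\delta$ fraction of the edges is Lipschitz outside a set of measure $O(n\delta)$. Combes [5] assumes the Lipschitz condition between all pairs of good points, which is the kind of property we have to prove. Bagging [14] stabilizes any bounded predictor, but it averages hypotheses and so changes the output. The privacy wrappers of Kohli and Laskowski [8] and Linder et al. [10] are accurate when the function is regular under many simultaneous deletions. Our use of overlapping certificates resembles their use of stable subsets. Our proof also routes short paths around faulty vertices of a Hamming graph, as Håstad et al. [7] and Angel and Benjamini [1] do for random faults. Here the faults are arbitrary, and we sacrifice some healthy vertices by pruning, an idea used for expanders by Upfal [15].

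Section 2 gives the definitions and a routing lemma. Section 3 constructs the repair. Section 4 contains the lower bound and the real and Hilbert space cases. Section 5 discusses what remains open.

## 2 Preliminaries

An algorithm maps $S\in\mathcal Z^n$ to a hypothesis $A_S$, and the loss $\ell$ takes values in $[0,1]$. Samples are drawn independently from $D$. We compare hypotheses in the pseudometric
$$d(h,h')=\sup_z|\ell(h,z)-\ell(h',z)|,$$
and assume that $d(A_S,A_{S'})$ is measurable in $(S,S')$. The definitions below, and everything in Section 3, apply to any pseudometric. We write $S^{i\leftarrow z}$ for $S$ with its $i$th point replaced by $z$, and $\operatorname{dist}$ for Hamming distance. Set
$$\beta(S)=\mathbb P_{z\sim D}\Big[\max_i d(A_S,A_{S^{i\leftarrow z}})>\gamma\Big].$$

**Definition 2.1** (Hypothesis stability [16]). *The algorithm $A$ is weakly $(\gamma,\delta)$ stable if $\mathbb E\,\beta(S)\le\delta$. It is strongly $(\gamma,\delta)$ stable if, with probability at least $1-\delta$ over $S$, we have $d(A_S,A_{S'})\le\gamma$ whenever $\operatorname{dist}(S,S')\le1$.*

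**Definition 2.2** (Repair). *An algorithm $\tilde A$ is a $(\gamma',\delta')$-repair of $A$ of radius $k$ if, with probability at least $1-\delta'$ over $S$,*
$$\tilde A_S=A_S\quad\text{and}\quad d(\tilde A_S,\tilde A_{S'})\le\gamma'\ \text{ whenever }\operatorname{dist}(S,S')\le k.$$
*The radius is $1$ unless stated otherwise.*

A repair is strongly $(\gamma',\delta')$ stable. It inherits every high probability guarantee of $A$, with $\delta'$ added to the failure probability.

*Remark 2.3.* Following [16], we place the maximum over $i$ inside the probability. Kutin and Niyogi [9] fix $i$ first, and under that convention the factor $n$ cannot be avoided. Let $n\ge2$, let $D$ be Bernoulli$(1/n)$, and let $A$ report whether $S$ contains a one, with the two answers at distance $1$. Each fixed index fails with probability at most $2/n$. However, a repair with $\gamma'<1$ cannot succeed both on the zero sample and on a sample with a single one, so $\delta'\ge1/4$.

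Our combinatorial setting is a *box* $V=V_1\times\dots\times V_n$ with finite factors. Points at distance one are *neighbors*, and a *line* is obtained by varying one coordinate. A *substitution* $\sigma=(i,a)$, with $a\in V_i$, sends $x$ to $x^\sigma=x^{i\leftarrow a}$. We will repeatedly use
$$\operatorname{dist}(x^\sigma,y^\sigma)\le \operatorname{dist}(x,y).$$

**Definition 2.4** (Linked sets). *Let $C\subseteq G\subseteq V$. We call $C$ $J$-linked in $G$ if there is a rank function $\rho:V\to\{-1,0,\dots,J\}$ such that*

1. *$\rho(w)=J$ if and only if $w\in G$;*
2. *$\rho(w)\ge0$ if $w$ is within distance one of $C$;*
3. *if $0\le\rho(w)<J$ and $x,y\in C$, then some substitution $\sigma$ satisfies $w^\sigma\in C$, $\rho(x^\sigma)>\rho(w)$ and $\rho(y^\sigma)>\rho(w)$.*

Points outside $G$ are obstacles. Condition (3) lets us trade one obstacle for two of higher rank.

**Lemma 2.5** (Routing). *Let $C_1\supseteq\dots\supseteq C_s$ be subsets of a box, each $J$-linked in the preceding one. Suppose that $d(f(x),f(y))\le\eta$ for all neighbors $x,y\in C_1$. Then for $2\le t\le s$ and $x,y\in C_t$ with $\operatorname{dist}(x,y)\le t$,*
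$$d(f(x),f(y))\le\eta_t:=\big(1+(t-2)(J+1)\big)2^{J+1}\eta .$$

*Proof.* Write $d_f(x,y)=d(f(x),f(y))$. First let $t=2$, and use the rank function of $C_2$ in $C_1$. We show by downward induction on $j\ge0$ that if $x,y\in C_2$ are both within distance one of a point $w$ with $\rho(w)\ge j$, then
$$d_f(x,y)\le 2^{J-j+1}\eta.$$
For $j=J$ we have $w\in C_1$, and this is the triangle inequality. If $\rho(w)=j<J$, take $\sigma$ from condition (3) and put $u=w^\sigma\in C_2$. The point $x^\sigma$ has rank at least $j+1$ and is within distance one of both $x$ and $u$. Hence $d_f(x,u)\le2^{J-j}\eta$. The same holds for $d_f(y,u)$, which completes the induction. By condition (2), the case $j=0$ covers all pairs at distance at most two.

Now let $t\ge3$, assume the lemma for $t-1$, and use the rank function of $C_t$ in $C_{t-1}$. We show that if $x,y\in C_t$, $\operatorname{dist}(x,w)\le1$, $\operatorname{dist}(w,y)\le t-1$ and $\rho(w)\ge j\ge 0$, then
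$$d_f(x,y)\le\eta+\eta_{t-1}+(J-j)\eta_2.$$
For $j=J$ this holds because $w\in C_{t-1}$. If $\rho(w)=j<J$, again put $u=w^\sigma\in C_t$. Since $\operatorname{dist}(x,u)\le2$, we have $d_f(x,u)\le\eta_2$. The point $y^\sigma$ has rank at least $j+1$, lies within distance one of $y$, and lies within distance $t-1$ of $u$. The inductive hypothesis for the pair $(y,u)$ gives the claim. Taking $j=0$ yields the bound $\eta_{t-1}+(J+1)\eta_2=\eta_t$. □

## 3 Repairing weakly stable algorithms

We first identify the obstruction. If a repair succeeds on two samples at distance two, then its value at a common neighbor forces their hypotheses to be within $2\gamma'$. So we need a large set of samples with no distant hypotheses at Hamming distance two. The union bound gives the following.

**Proposition 3.1.** *If $A$ is weakly $(\gamma,\delta)$ stable, there is a set $F$ of probability at least $1-4(n+1)\delta$ such that $d(A_S,A_{S'})\le4\gamma$ for all $S,S'\in F$ with $\operatorname{dist}(S,S')\le2$.*

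*Proof.* Let $F$ consist of the $S$ for which $\beta(S)<1/4$ and $\mathbb E_z\,\beta(S^{i\leftarrow z})<1/4$ for all $i$. Markov's inequality gives the probability bound. Suppose $S,S'\in F$ agree outside $\{i,j\}$. In both, put the same fresh point in position $i$, and then the same second fresh point in position $j$. The resulting samples coincide. Each of the four steps moves the hypothesis by more than $\gamma$ with probability less than $1/4$, so for some outcome none does. □

The factor $n$ arises because one unstable sample can obstruct stable samples in all $n$ directions. Our observation is that such an obstacle has many stable neighbors, and these offer many ways around it. We therefore rank obstacles by their degree.

Fix integers $k,J\ge1$ and set
$$r=8kn,\qquad K=(2n^2)^{1/J},\qquad \Delta_j=4kK^j\quad(0\le j\le J).$$
We work in the box $[r]^n$. Let $\deg_C(w)$ be the number of neighbors of $w$ in $C$. Every degree is less than $nr=\Delta_J$.

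**Definition 3.2** (Reduced sets). *A set $C\subseteq G\subseteq[r]^n$ is reduced in $G$ if*

*(a) every line that meets $C$ contains more than $4k$ points of $C$;*

*(b) for every $x\in C$ and $0\le j<J$, fewer than $\Delta_j/4$ neighbors $w$ of $x$ satisfy both $w\notin G$ and $\deg_C(w)<\Delta_{j+1}$.*

A union of sets reduced in $G$ is reduced in $G$. Thus there is a largest one, which we call $\operatorname{core}(G)$.

**Lemma 3.3.** *For every $G\subseteq[r]^n$, we have $|\operatorname{core}(G)^c|\le10JK\,|G^c|$.*

*Proof.* Start with $C=G$. Delete points one at a time, as long as some point of $C$ violates (b) or lies on a line that violates (a). The final set $C_\infty$ is reduced in $G$.

Charge a deletion due to (b) at index $j$ to each of the at least $\Delta_j/4$ neighbors $w$ that witness it. Whenever $w$ is charged, $\deg_C(w)$ is a positive integer less than $\Delta_{j+1}$, and the deletion lowers it by one. Thus each $w\notin G$ is charged at most $\Delta_{j+1}$ times at index $j$. There are therefore at most $4K|G^c|$ such deletions for each $j$.

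Charge a deletion due to (a) to the offending line. Each line is charged at most $4k$ times, and a charged line is disjoint from $C_\infty$. At most $n|C_\infty^c|/r$ lines are disjoint from $C_\infty$. So there are at most $4kn|C_\infty^c|/r=|C_\infty^c|/2$ such deletions. Altogether,
$$|C_\infty^c|\le(1+4JK)|G^c|+\tfrac12|C_\infty^c|,$$
and the lemma follows. □

### 3.1 Proving that certificates agree

The repair receives an $n\times r$ array $T$ of samples whose first column is $S$. For $x\in[r]^n$, let $f_T(x)$ be the output of $A$ on $(T_{1,x_1},\dots,T_{n,x_n})$. In particular, $f_T(\mathbf 1)=A_S$ for $\mathbf 1=(1,\dots,1)$.

The adversary may change any $k$ entries of $T$, so the repair will guess a set $R\subseteq[n]\times[r]$ of entries to distrust. We say that $x$ *avoids* $R$ if $(i,x_i)\notin R$ for all $i$. Let $G_R(T)$ be the set of points $u$ that avoid $R$ and satisfy, for every row $i$,
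$$\#\big\{a:(i,a)\notin R,\ d(f_T(u),f_T(u^{i\leftarrow a}))>\gamma\big\}<r/4.$$
This set does not depend on the entries of $T$ in $R$.

**Definition 3.4** (Certificate). *A certificate for $T$ consists of*

1. *a set $R$ of at most $k$ entries;*
2. *sets $C_1\supseteq\dots\supseteq C_{2k}$ in $[r]^n$, each reduced in the preceding one, such that every point of $C_1$ that avoids $R$ lies in $G_R(T)$;*
3. *a point $x\in C_{2k}$ that avoids $R$ and has $x_i=1$ whenever $(i,1)\notin R$.*

*Its value is $f_T(x)$.*

An adversary may be able to create new certificates. The next lemma shows that this does no harm. From now on, $\eta_{2k}$ is the quantity in Lemma 2.5 with $\eta=2\gamma$.

**Lemma 3.5.** *For every array $T$, the following hold.*

1. *If $|R|,|R'|\le k$ and $u,u'\in G_R(T)\cup G_{R'}(T)$ are neighbors, then $d(f_T(u),f_T(u'))\le2\gamma$.*
2. *The values of any two certificates for $T$ are within $4k\gamma+\eta_{2k}$.*

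*Proof.* For (1), suppose $u$ and $u'$ differ in row $i$. At least $r-2k\ge r/2$ entries $(i,a)$ lie outside $R\cup R'$. Fewer than $r/4$ of them move $f_T(u)$ by more than $\gamma$, and likewise for $u'$. Some $a$ therefore works for both, and $u^{i\leftarrow a}=(u')^{i\leftarrow a}$.

For (2), let the certificates be $(R,(C_t),x)$ and $(R',(C'_t),x')$. Let $V$ be the box of points that avoid $R\cup R'$, and put
$$C_t^*=(C_t\cup C_t')\cap V.$$

We claim that $C^*_{t+1}$ is $J$-linked in $C^*_t$, within the box $V$. Set $\rho=J$ on $C_t^*$. For other $w\in V$, let $\rho(w)$ be the largest $j$ such that
$$\max\{\deg_{C_{t+1}}(w),\deg_{C'_{t+1}}(w)\}\ge\Delta_j,$$
or $-1$ if there is none. The degrees here are computed in $[r]^n$. Condition (1) of Definition 2.4 holds because all degrees are less than $\Delta_J$. Condition (2) follows from (a).

To check condition (3), let $\rho(w)=j$ with $0\le j<J$. Each entry of $R\cup R'$ excludes exactly one neighbor of $w$ from $V$. Hence at least $\Delta_j-2k\ge\Delta_j/2$ substitutions $\sigma$ of $V$ satisfy $w^\sigma\in C^*_{t+1}$. Take any $y\in C^*_{t+1}$, say $y\in C_{t+1}$. If $\rho(y^\sigma)\le j$, then $y^\sigma$ is a neighbor of $y$ outside $C_t$ with $\deg_{C_{t+1}}(y^\sigma)<\Delta_{j+1}$. Distinct such substitutions give distinct neighbors, so by (b) there are fewer than $\Delta_j/4$ of them. Any two points of $C^*_{t+1}$ thus rule out fewer than $\Delta_j/2$ substitutions. This proves the claim.

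Next we move $x$ into $V$. At most $k$ rows have $(i,x_i)\in R'$. Treat them one at a time, using (a) to pass to a point of $C_{2k}$ on the same line whose new entry is outside $R\cup R'$. All points visited lie in $G_R(T)$, so by part (1) the hypothesis moves by at most $2k\gamma$ in total. Do the same for $x'$.

The two endpoints lie in $C^*_{2k}$. Both have $i$th coordinate $1$ unless $(i,1)\in R\cup R'$, so their distance is at most $2k$. By part (1) and Lemma 2.5, their hypotheses are within $\eta_{2k}$. □

We can now define the repair $B$. Fix an ordering of the finitely many candidate certificates in which those with $R=\varnothing$ come first. Let $B_T$ be the value of the first certificate for $T$, or $A_S$ if there is none. This rule is deterministic and depends only on $A$, $d$, $\gamma$, $k$ and $J$.

**Theorem 3.6** (From weak stability to $k$ adversarial replacements). *Set*
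$$\gamma'=2^{J+3}\big(1+(k-1)(J+2)\big)\gamma,\qquad \delta'=22\Big(10J(2n^2)^{1/J}\Big)^{2k-1}\delta .$$
*Let $D$ be any distribution under which $A$ is weakly $(\gamma,\delta)$ stable, and let $T$ consist of $8kn^2$ independent samples from $D$. With probability at least $1-\delta'$,*
$$B_T=A_S\quad\text{and}\quad d(B_T,B_{T'})\le\gamma'\ \text{ for every $T'$ that differs from $T$ in at most $k$ entries.}$$

*Proof.* Put $C_1=G_\varnothing(T)$ and $C_{t+1}=\operatorname{core}(C_t)$.

Given $S$, the number of entries in row $i$ that move $f_T(\mathbf 1)$ by more than $\gamma$ is binomial, with $r-1$ trials and success probability at most $\beta=\beta(S)$. Since $r/4=2kn$,
$$\mathbb P[\mathbf 1\notin C_1\mid S]\le n\binom{r}{r/4}\beta^{r/4}\le n(4e\beta)^{2kn}.$$
If $\beta\le1/22$, then $4e\beta\le1/2$ and the right side is at most $4e\beta$. Otherwise the probability is trivially at most $22\beta$. Hence $\mathbb P[\mathbf 1\notin C_1]\le22\delta$.

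Permuting the entries within each row preserves the law of $T$ and permutes every $C_t$ accordingly. Therefore $\mathbb P[\mathbf 1\notin C_t]=\mathbb E|C_t^c|/r^n$. Applying Lemma 3.3 a total of $2k-1$ times gives $\mathbb P[\mathbf 1\notin C_{2k}]\le\delta'$.

Suppose $\mathbf 1\in C_{2k}$. Then $(\varnothing,(C_t),\mathbf 1)$ is a certificate, so $B_T=A_S$. Let $T'$ differ from $T$ on a set $R$ of at most $k$ entries. Using (a), move from $\mathbf 1$ within $C_{2k}$ to a point $x$ that avoids $R$, changing only the rows with $(i,1)\in R$. By Lemma 3.5(1),
$$d(A_S,f_T(x))\le2k\gamma.$$
The maps $f_T$ and $f_{T'}$ agree on points that avoid $R$. Thus $(R,(C_t),x)$ is a certificate for $T'$, with value $f_T(x)$. Lemma 3.5(2) now gives
$$d(A_S,B_{T'})\le6k\gamma+\eta_{2k}\le\gamma'.\qquad\square$$

**Corollary 3.7.** *For every $k$ and $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that every weakly $(\gamma,\delta)$ stable algorithm has a $(C\gamma,Cn^\varepsilon\delta)$-repair of radius $k$ on the same $n$ samples. For $n\ge2$, it also has a $\big(2^{O(\sqrt{\log n})}\gamma,\,2^{O(\sqrt{\log n})}\delta\big)$-repair of radius one.*

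*Proof.* By averaging, some fixed choice of the last $r-1$ columns of $T$ has $\mathbb P_S[\mathbf 1\notin C_{2k}]\le\delta'$. Build these columns into $B$. Take $J=\lceil4k/\varepsilon\rceil$ for the first statement and $J=\lceil\sqrt{\log n}\,\rceil$ for the second. □

*Remark 3.8.* The fixed columns in Corollary 3.7 depend on $D$, but $B$ does not. Suppose a learner is weakly $(n^{-a},n^{-b})$ stable over a family of distributions, with $a,b>0$. Fix $k$ and $\varepsilon$. Then a single learner on $m$ samples tolerates $k$ adversarial replacements over the whole family, with coefficient $O(m^{-a/2})$ and failure probability $O(m^{-b/2+\varepsilon})$. Outside that event it returns the original learner's hypothesis on $\Theta(\sqrt m)$ samples. Thus weak, strong and change-$k$ stability at polynomial rates permit learning exactly the same problems.

## 4 Examples and applications

We now examine when the losses in Corollary 3.7 are needed.

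### 4.1 Nested parity checks

The following algorithm is built from Hamming codes arranged in a tree. On a typical input, the syndromes single out one block of coordinates. Changing the number of ones in that block and in all its ancestors takes many stable steps.

**Theorem 4.1.** *Let $J\ge1$, let $Q>24J$ be a power of two, let $n\ge32Q^{2^J}$, and let $0<\gamma\le1/J$. There is a learning problem on a finite space $\mathcal Z$ with a weakly $(\gamma,(2J+1)/Q)$ stable algorithm that has no $(\gamma',1/4)$-repair with $\gamma'<J\gamma/2$.*

*Proof.* Put $q_j=Q^{2^{j-1}}$. Take a tree of depth $J$ in which each node at depth $j-1$ has $q_j-1$ children, labeled by the nonzero elements of $\mathbb F_2^{\log_2q_j}$. Attach a block of $32Q$ coordinates to each leaf. This uses $N\le32Q^{2^J}$ coordinates, and the algorithm ignores the remaining samples.

For $x\in\{0,1\}^N$ and an internal node $v$, define the syndrome
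$$\phi_v(x)=\sum_{c\text{ child of }v}\Big(\sum_{i\text{ below }c}x_i\Big)\operatorname{label}(c).$$
Call $x$ *good* if no syndrome vanishes, and *bad* otherwise.

Let the bits be independent Bernoulli$(1/Q)$. For $v$ at depth $j-1$, a nontrivial character $\chi$ equals $-1$ on $q_j/2$ labels, so
$$0\le\mathbb E\,\chi(\phi_v)\le(1-2/Q)^{16Qq_j}\le1/q_j.$$
Averaging over all characters gives $\mathbb P[\phi_v=0]\le2/q_j$. There are at most $q_j/Q$ nodes at depth $j-1$. Hence $x$ is bad with probability at most $2J/Q$.

*The algorithm.* Let $\Gamma$ be the undirected graph that joins each good string to every string obtained from it by turning a single one into a zero. Let $\mathcal Z=\{0,1\}\times\{0,1\}^N$, with independent Bernoulli$(1/Q)$ and uniform components. The algorithm outputs the string $x$ of first components. The loss is
$$\ell(x,(b,u))=\min\{1,\gamma\operatorname{dist}_\Gamma(x,u)\},$$
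so that $d(x,y)=\min\{1,\gamma\operatorname{dist}_\Gamma(x,y)\}$. If $x$ is good and the replacement point has first component zero, then every replacement moves the output by at most $\gamma$. This proves the claimed weak stability.

*Distant pairs.* A good $x$ determines a path $v_0,\dots,v_J$ from the root, where $v_j$ is the child of $v_{j-1}$ labeled $\phi_{v_{j-1}}(x)$. Call the block at $v_J$ *active*. Let $y$ be obtained from $x$ by turning two ones in the active block into zeros. It has the same syndromes as $x$. We claim that $\operatorname{dist}_\Gamma(x,y)\ge J$.

Say that level $j\in[J]$ is *intact* at a string $u$ if $\phi_{v_{j-1}}(u)=\operatorname{label}(v_j)$ and $u$ has as many ones below $v_j$ as $x$ has. All levels are intact at $x$, and none is intact at $y$.

The larger endpoint of every edge of $\Gamma$ is good. A path from $x$ to $y$ therefore splits into moves between good strings, each of which is either a single flip or the removal of a one followed by the insertion of a one. Call a coordinate *critical* for level $j$ if it is below $v_{j-1}$ but not below $v_j$. Each coordinate is critical for at most one level.

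Suppose level $j$ is intact before a move that flips no coordinate critical for $j$. There are three cases.

- If no flip is below $v_j$, the level is unaffected.
- If two flips are below $v_j$, they cancel both in the syndrome and in the count.
- If exactly one flip is below $v_j$, then $\phi_{v_{j-1}}$ becomes zero. This is impossible, because the move ends at a good string.

So the level stays intact. The path must therefore flip a critical coordinate for each of the $J$ levels, which proves the claim.

*No repair.* Suppose $\gamma'<J\gamma/2$. Fix the ignored samples and all second components, and let $E$ be the set of strings on which a proposed repair succeeds. By the triangle inequality, $E$ contains no pair $x,y$ as above.

Partition the good strings into cells by fixing the active block, its parity, and all bits outside it. Within a cell, the block can be generated by ordering its coordinates uniformly at random and setting the first $t$ to one. Here $t$ is an independent binomial variable conditioned on its parity. Its probabilities $p_t$ are unimodal along that parity class.

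The unconditioned binomial has variance $\tau^2\ge16$, so by Fourier inversion its point probabilities are at most
$$\frac1{2\pi}\int_{\mathbb R}e^{-2\tau^2\theta^2/\pi^2}\,d\theta=\frac{\sqrt{\pi/8}}{\tau}<0.16.$$
Each parity has probability more than $0.49$, so $\max_tp_t\le1/3$.

For a fixed ordering, $E$ cannot contain the strings for both $t$ and $t+2$. Map each $t$ in $E$, other than a fixed mode, to the adjacent value in the direction of that mode. The image lies outside $E$ and is at least as likely, and only the mode can be hit twice. If the mode is itself in $E$, it is not hit at all. Hence $E$ has conditional probability at most $(1+\max_tp_t)/2\le2/3$ in each cell. Overall, $\mathbb P[E]\le2/3+2J/Q<3/4$. □

*Remark 4.2.* Given $C$, fix $J>2C$ and take $Q$ as large as allowed. Then $\delta=O(n^{-2^{-J}})$, yet no repair with coefficient $C\gamma$ has failure probability at most $1/4$. So for a constant loss in $\gamma$, the factor $n^\varepsilon$ in Corollary 3.7 cannot be replaced by $n^{o(1)}$. Taking $Q$ of order $J^2$ instead shows that a constant loss in $\delta$ forces a loss of at least $(\frac12-o(1))\log_2\log_2n$ in $\gamma$. By conditioning, both conclusions also hold for repairs that use random bits or additional samples.

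### 4.2 Real statistics and hypotheses in a Hilbert space

The example above uses many test points at once. For one real statistic, such as the risk, there is no dependence on $n$. The midpoint inequality in the following proof is a distance-two instance of discrete entropy convexity, in the spirit of Ollivier and Villani [12] and Samson [13].

**Theorem 4.3.** *Let $\mathcal Z$ be finite, $\gamma>0$ and $0<\delta<1$.*

1. *If $f:\mathcal Z^n\to\mathbb R$ is weakly $(\gamma,\delta)$ stable, it has an $(8\gamma,36\delta)$-repair.*
2. *If $f$ takes values in a real Hilbert space and is weakly $(\gamma,\delta)$ stable in norm, it has a $\big(16\gamma\sqrt{2\log(2n/\delta)},\,144\delta\big)$-repair.*

*Proof.* Let $\mu=D^n$. A *$\gamma'$-conflict* is a pair of samples at Hamming distance at most two whose values are at least $\gamma'$ apart. A *matching* assigns nonnegative weights to conflicts, with total weight at most $\mu(x)$ at each sample $x$.

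Suppose a maximum matching has weight $W$. The saturated samples meet every conflict and have measure at most $2W$. Let $F$ be their complement. Keep $f$ on $F$, and give each other neighbor of $F$ the value of one of its neighbors in $F$. This is a $(\gamma',2W)$-repair, so it suffices to bound $W$.

For (1), we show that $W\le18\delta$. Let $G=\{S:\beta(S)<1/2\}$, so that $\mu(G^c)\le2\delta$. Neighbors in $G$ have a common replacement that moves each by at most $\gamma$, so their values are within $2\gamma$. Conflicts that meet $G^c$ have total weight at most $2\delta$.

Divide $\mathbb R$ into half-open intervals of length $4\gamma$, and give them independent uniform signs. Let $X$ consist of the points of $G$ whose value lies in a positive interval. Let $Y$ consist of the points of $G$ whose interval and both adjacent intervals are negative. A conflict inside $G$ joins $X$ to $Y$ with probability $1/8$. Fix signs for which such conflicts have weight $w\ge(W-2\delta)/8$. We may assume $w>0$.

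Values on $X$ and on $Y$ differ by more than $4\gamma$. So any $x\in X$ and $y\in Y$ are at distance at least two, and they have no common neighbor in $G$.

Normalizing the weights gives a distribution on pairs in $X\times Y$ at distance two, with both marginals at most $\mu/w$. Among all distributions on such pairs with these marginals, let $(x,y)$ have maximum entropy. Let $m,m'$ be the two common neighbors of $x$ and $y$, in random order.

Resample $y$ given $m$, independently of $x$, to obtain $y^\circ$. The pair $(x,y^\circ)$ is again admissible, so
$$H(x,m,y)+I(x;y\mid m)=H(x,m,y^\circ)\le H(x,y^\circ)+\log2\le H(x,m,y).$$
Thus $x$ and $y$ are independent given $m$. Given $y$, the pairs $(x,m)$ and $(m,m')$ determine each other. Therefore
$$H(m\mid y)+H(x\mid m)=H(m,m'\mid y)\le2H(m\mid y).$$
This gives $H(x\mid m)\le H(m\mid y)$, and symmetrically $H(y\mid m)\le H(m\mid x)$. Adding the two yields $H(x)+H(y)\le2H(m)$.

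Since $\mu(x)\mu(y)=\mu(m)\mu(m')$ and $m\notin G$, we obtain
$$2\log\frac1{2\delta}\le2\,\mathrm{KL}(m\|\mu)\le\mathrm{KL}(x\|\mu)+\mathrm{KL}(y\|\mu)\le2\log\frac1w .$$
So $w\le2\delta$ and $W\le18\delta$.

For (2), put $\gamma_1=\gamma\sqrt{2\log(2n/\delta)}$, and let $g$ be a standard Gaussian vector in the span of the values of $f$. By a union bound over the $n$ positions, $\langle g,f\rangle$ is weakly $(\gamma_1,\delta_g)$ stable with $\mathbb E\,\delta_g\le2\delta$. Each $16\gamma_1$-conflict of $f$ is an $8\gamma_1$-conflict of $\langle g,f\rangle$ with probability at least $1/2$. The matching bound just proved gives $W/2\le18\,\mathbb E\,\delta_g\le36\delta$. □

Part (2) applies to the convex ERM setting of [16, Section 4.2]. There the hypotheses lie in a Hilbert space, and a Lipschitz loss converts stability in norm into hypothesis stability.

## 5 Discussion

Up to a constant factor in $\gamma$ and an arbitrarily small power of $n$ in $\delta$, weak hypothesis stability is as good as stability under any fixed number of adversarial replacements. The proof rests on two facts. An unstable sample that obstructs many stable ones is easy to bypass, and one that obstructs few is cheap to pay for. Nested parity checks show that some power of $n$ is needed, while for real statistics the loss disappears.

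We have not determined the exact trade-off. For radius one and coefficient $C\gamma$, the best exponent of $n$ lies between $2^{-O(C)}$ and $O(1/\log C)$ as $C$ grows. In particular, we do not know whether polylogarithmic losses in both parameters are possible for general loss functions. The distribution-free repair uses $O(kn^2)$ samples and an exhaustive search. It would be interesting to know whether $O(kn)$ samples suffice, and whether certificates can be found efficiently.

## References

[1] Omer Angel and Itai Benjamini. A phase transition for the metric distortion of percolation on the hypercube. arXiv:math/0306355, 2003.

[2] Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] Olivier Bousquet, Yegor Klochkov, and Nikita Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

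[4] Deeparnab Chakrabarty and C. Seshadhri. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. In *Symposium on Theory of Computing*, 2013.

[5] Richard Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.

[6] Vitaly Feldman and Jan Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

[7] Johan Håstad, Tom Leighton, and Mark Newman. Reconfiguring a hypercube in the presence of faults. In *Symposium on Theory of Computing*, 1987.

[8] Nitin Kohli and Paul Laskowski. Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies*, 2023.

[9] Samuel Kutin and Partha Niyogi. Almost-everywhere algorithmic stability and generalization error. In *Proceedings of UAI*, 2002.

[10] Ephraim Linder, Sofya Raskhodnikova, Adam Smith, and Thomas Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

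[11] Thanh Nguyen-Cung and Binh T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[12] Yann Ollivier and Cédric Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM Journal on Discrete Mathematics*, 2012.

[13] Paul-Marie Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probability Theory and Related Fields*, 2022.

[14] Jake A. Soloff, Rina Foygel Barber, and Rebecca Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 2024.

[15] Eli Upfal. Tolerating a linear number of faults in networks of bounded degree. *Information and Computation*, 1994.

[16] David Wu and Eshaan Nichani. Sharpening high probability generalization bounds for almost everywhere stable learning algorithms. Manuscript, 2021.
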